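\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

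\begin{document}
\title{The Optimal Gain of Joint Antenna Selection and Precoding under Slow Switching in Gaussian Massive MISO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much an exhaustive search over antenna subsets gains over a fixed subset when the chosen antennas must serve a long block of $L$ symbol vectors. We assume a real i.i.d.\ Gaussian channel, Gaussian symbols, and numbers of users and radio frequency chains proportional to the number $n$ of antennas. The precoder minimizes the squared distortion plus an even, strongly convex entrywise penalty, which may contain a peak power limit and an $\ell_1$ term. When $n$ and $L$ grow, at any relative rate, the reduction of the normalized cost is asymptotically the ground state energy of a mixed $p$-spin glass with an explicit covariance function $\xi_{\rm d}/L+\xi_{\rm c}/n$. It is therefore given by a Parisi formula. The gain decays as $L^{-1/2}$ until $L$ is of order $n$, and then saturates at order $n^{-1/2}$. The formula also holds for BPSK symbols if $L=o(\sqrt n)$. When $L/n\to\infty$, we show that a subset that is optimal for linear regularized zero-forcing, with an explicit regularization, is asymptotically optimal for the nonlinear precoder. Finally, for growing $L$, a sequential thresholding rule obtains an explicit fraction of the optimal expected gain by solving polynomially many convex programs.
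\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{ntenna} selection lets a massive multiple-input single-output (MISO) base station drive a large array with fewer radio frequency (RF) chains than antennas \cite{MW}. When the amplifiers also have a peak limit, the natural design chooses the active antennas and the transmitted vector together, by minimizing a regularized distortion under an $\ell_0$ constraint and a box constraint.

Bereyhi \emph{et al.} \cite{GLSE} studied this design by the replica method. Ma, Kammoun, Alouini and Al-Naffouri \cite{Ma} gave a rigorous analysis of two tractable substitutes, an $\ell_1$ relaxation and its thresholded version, and introduced a Gaussian min-max theorem to handle the second. A related analysis of quantized convex precoders appears in \cite{Wu}. In \cite{GLSE,Ma} the subset is chosen again for every symbol vector, so the switches run at the symbol rate. Classical selection lies at the other extreme, where the subset depends only on the channel. Large-system results for that case, such as \cite{Asaad}, concern the mutual information under particular selection rules.

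A practical switching network lies between these extremes, and it is suggested in \cite{GLSE} that a whole block of symbol vectors should share one subset. The designer then needs to know how much of the benefit of selection survives. The answer requires the value of a minimum over exponentially many strongly dependent convex programs, none of which has a closed-form solution. We are not aware of an earlier determination of this value.

We answer the question for long blocks, under the Gaussian model and the strong convexity assumption of Section~\ref{sec:model}. Theorem~\ref{th:main} gives the optimal gain, including its constant, for every block length $L$ that tends to infinity with the number $n$ of antennas. The gain has two sources. Adapting the subset to the data yields order $L^{-1/2}$, although the switch setting carries only $O(1/L)$ bits per antenna and symbol. Adapting it to the channel yields order $n^{-1/2}$. The two are comparable when $L$ is of order $n$, and they combine through a single spin glass. Theorem~\ref{th:rzf} shows that for $L\gg n$ the nonlinear precoder ranks subsets, to leading order, as a linear regularized zero-forcing (RZF) precoder does. Theorem~\ref{th:alg} shows that a polynomial amount of work suffices to obtain an explicit fraction of the optimal expected gain. For bounded $L$ our formula has an error $O(L^{-3/4})$, so it does not solve the case $L=1$ posed in \cite{Ma}.

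Several ideas come from earlier work. A Parisi constant appears as a second-order term for cuts of random graphs in \cite{DMS}, and it governs Gaussian submatrix selection in \cite{GJS}. Our comparison inequality is a version of those in \cite{Chatterjee,NPV}. We use the leave-one-out method, as in \cite{EK}. Overlap equations similar to \eqref{eq:two} occur in the study of bagging \cite{bag}, and spectral fluctuations of overlapping Wishart matrices are treated in \cite{DP}. Two steps are specific to the present problem. First, the precoder, viewed as a function of the symbols, is Lipschitz in the channel with a dimension-free constant. This gives enough concentration to treat all pairs of subsets at once. Second, we compute the order-one fluctuations of the symbol-averaged cost without any smoothness of the penalty.

Section~\ref{sec:model} describes the model. Section~\ref{sec:opt} treats optimal selection, Section~\ref{sec:alg} treats selection by thresholding, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

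\noindent{\bf Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\cW_1$ for the Wasserstein $1$-distance between laws. The variable $Z$ is standard normal, with density $\varphi$ and tail function $Q$. We put $I(\kappa)=\varphi(Q^{-1}(\kappa))$. A subscript on $\E$ lists the variables that are integrated. Constants $C$ may change between lines but never depend on $n$ or $L$.

\section{System model}\label{sec:model}
A base station with $n$ antennas and $k$ RF chains serves $m$ single-antenna users. When it sends $\bx$, the users receive $\bH\bx$ plus noise of variance $\sigma^2$. We denote by $\bh_i$ the $i$-th \emph{column} of $\bH$. A symbol vector $\mathbf s$ defines the target $\by=\sqrt\rho\,\mathbf s$, where $\rho>0$. The cost of serving it from a set $S$ of antennas is
\begin{equation}\label{eq:F}
F_S(\bH,\by)=\min_{{\rm supp}(\bx)\subset S}\ \|\by-\bH\bx\|^2+\sum_{i}f(x_i).
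\end{equation}
We write $\bx_S$ for the minimizer and $\br_S=\by-\bH\bx_S$ for the residual. Unless stated otherwise, subsets have $k$ elements.

\begin{assumption}\label{a1}
$m=\lfloor\delta n\rfloor$ and $k=\lfloor\kappa n\rfloor$, where $\delta>0$ and $\kappa\in(0,1)$ are fixed and $n\to\infty$.
\end{assumption}
\begin{assumption}\label{a2}
The entries of $\bH$ are i.i.d.\ $\mathcal N(0,1/n)$. The symbols are i.i.d.\ $\mathcal N(0,1)$ and independent of $\bH$.
\end{assumption}
\begin{assumption}\label{a3}
The penalty $f:\mathbb R\to[0,\infty]$ is even, lower semicontinuous and finite near $0$, with $f(0)=0$. For some $\lambda>0$, the function $f(x)-\lambda x^2$ is convex.
\end{assumption}

The penalty of \cite{Ma} is $\lambda_2x^2+\lambda_1|x|$ for $|x|\le\sqrt P$ and $+\infty$ elsewhere. It satisfies Assumption~\ref{a3} whenever $\lambda_2>0$.

The transmitter knows $\bH$ and a block of targets $\by_1,\dots,\by_L$, and uses one subset for the whole block. Let $\av$ denote the average over the block. We allow $L=\infty$, in which case $\av$ means $\E_\by$ and the subset depends only on the channel. Put
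\[
\Phi_S=\av F_S(\bH,\by_\ell),\qquad \bar F_S=\E_\by F_S(\bH,\by),\qquad \epsilon=\Big(\frac1L+\frac1n\Big)^{1/2}.
\]
We study two metrics.

\noindent{\bf Selection gain.} A subset fixed in advance has mean cost $\E F_S$, which does not depend on $S$. The gain of exhaustive search is
\[
G_{n,L}=\frac1n\Big(\E F_S-\min_{S'}\Phi_{S'}\Big).
\]

\noindent{\bf Signal-to-noise-and-distortion ratio (SINAD).} If the users scale their signals by $\rho^{-1/2}$, the block version of the SINAD lower bound of \cite{Ma} is
\begin{equation}\label{eq:sinad}
\frac{\rho}{\sigma^2+m^{-1}\av\|\bH\bx_\ell-\by_\ell\|^2}.
\end{equation}

\section{Optimal joint antenna selection and precoding}\label{sec:opt}
\subsection{The scalar fixed-point problem}
For $a,\tau>0$, define
\[
\eta(z)=\arg\min_x\{ax^2-2zx+f(x)\},\qquad \gamma=\E\,\eta'(\tau Z),\qquad K(c)=\E[\eta(\tau Z)\eta(\tau Z')],
\]
where $(Z,Z')$ is a standard normal pair with correlation $c$. The function $\eta$ is odd, nondecreasing, $(a+\lambda)^{-1}$-Lipschitz and not identically zero. For the penalty of \cite{Ma}, it is
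\[
\eta(z)={\rm sign}(z)\min\Big\{\frac{(|z|-\lambda_1/2)_+}{a+\lambda_2},\sqrt P\Big\}.
\]

\begin{proposition}\label{prop:fp}
Under Assumption~\ref{a3}, exactly one pair $a,\tau>0$ solves
\begin{equation}\label{eq:fp}
a(1+\kappa\gamma)=\delta,\qquad \delta\tau^2=a^2V,\qquad\text{where } V=\rho+\kappa K(1).
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app:data}.\end{proof}

Up to a change of variables, \eqref{eq:fp} is the system of \cite[Proposition~1]{Ma} for a fixed subset. From now on $(a,\tau)$ is its solution. Put $b=\gamma\tau^2-aK(1)$ and, for $0\le q\le\kappa$,
\begin{equation}\label{eq:xi}
\xi_{\rm d}(q)=4\tau^2\int_0^1\big(\rho-Vc+qK(c)\big)_+\,dc,\qquad
\xi_{\rm c}(q)=\frac{2\delta b^2q}{(\delta-a^2\gamma^2q)^2},\qquad
\xi_{n,L}=\frac{\xi_{\rm d}}L+\frac{\xi_{\rm c}}n .
\end{equation}
The subscripts stand for data and channel. The denominator is positive because $a\gamma<1$ and $\kappa a\gamma<\delta$. Also, $b\ge\lambda K(1)>0$, because $(z-a\eta(z))\eta(z)\ge\lambda\eta(z)^2$. Both $\xi_{\rm d}$ and $\xi_{\rm c}$ are power series with nonnegative coefficients, and their derivatives on $[0,\kappa]$ are bounded and bounded away from zero. For $\xi_{\rm d}$ this is checked in Appendix~\ref{app:data}.

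\subsection{The spin glass constant}
Let $\xi$ be a power series with nonnegative coefficients and $\xi(\kappa)<\infty$. Let $(Y_S)$ be the centered Gaussian process with covariance $n\xi(|S\cap S'|/n)$. This is a mixed $p$-spin glass with spins in $\{0,1\}$ and fixed self-overlap. Its ground state energy is
\begin{equation}\label{eq:gse}
\cE(\xi)=\lim_{n\to\infty}\frac1n\E\max_SY_S .
\end{equation}
For polynomial $\xi$, the limit exists \cite{GT} and is given by the Parisi formula with constrained self-overlap \cite{Pan,MP}:
\begin{equation}\label{eq:parisi}
\cE(\xi)=\inf_{\mu,\nu}\Big\{\E\,\Psi_\mu\big(0,\nu+\sqrt{\xi'(0)}Z\big)-\kappa\nu-\frac12\int_0^\kappa q\,\xi''(q)\mu(q)\,dq\Big\}.
\end{equation}
Here $\nu$ is real, $\mu$ is a nonnegative nondecreasing step function on $[0,\kappa]$, and
\[
\partial_q\Psi_\mu+\tfrac12\xi''(q)\big(\partial_x^2\Psi_\mu+\mu(q)(\partial_x\Psi_\mu)^2\big)=0,\qquad\Psi_\mu(\kappa,x)=x_+ .
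\]
The cited formula is stated at inverse temperature $\beta$, with $\mu\le\beta$ and terminal condition $\beta^{-1}\log(1+e^{\beta x})$. Letting $\beta\to\infty$ gives \eqref{eq:parisi}. Our proofs use only the existence of the limit.

By Lemma~\ref{lem:comp} below, replacing $\xi$ by $\tilde\xi$ changes $n^{-1}\E\max_SY_S$ by at most $4\sup_{[0,\kappa]}|\xi-\tilde\xi|^{1/2}$ for $n\ge4$. Hence \eqref{eq:gse} exists for general $\xi$, and it is the limit of \eqref{eq:parisi} over the truncations of $\xi$. Clearly $\cE(c^2\xi)=c\,\cE(\xi)$ for $c>0$. Since $\xi$ is convex, the Sudakov--Fernique inequality compares $Y_S$ with sums over $S$ of i.i.d.\ Gaussian variables and gives
\begin{equation}\label{eq:bounds}
I(\kappa)\sqrt{\xi'(0)}\le\cE(\xi)\le I(\kappa)\sqrt{\xi'(\kappa)} .
\end{equation}
In particular, $\cE(\xi_{n,L})$ is of exact order $\epsilon$.

\subsection{Asymptotic analysis of the optimal gain}
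\begin{theorem}[Optimal gain]\label{th:main}
Under Assumptions~\ref{a1}--\ref{a3}, there are a constant $C$ and a sequence $o_n\to0$ such that, for every $L\in\{1,2,\dots\}\cup\{\infty\}$,
\[
\E\big|G_{n,L}-\cE(\xi_{n,L})\big|\le C\epsilon^{3/2}+o_n\epsilon .
\]
In particular, $G_{n,L}/\cE(\xi_{n,L})\to1$ in mean whenever $L\to\infty$ with $n$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}, which also contains the proofs of the other results of this subsection.\end{proof}

\begin{corollary}[Switching regimes]\label{cor:reg}
Under Assumptions~\ref{a1}--\ref{a3}, the following limits hold in mean:
\begin{align*}
\sqrt L\,G_{n,L}&\to\cE(\xi_{\rm d})&&\text{if }L\to\infty\text{ and }L/n\to0,\\
\sqrt n\,G_{n,L}&\to\cE(\xi_{\rm c}+\xi_{\rm d}/\alpha)&&\text{if }L/n\to\alpha\in(0,\infty].
\end{align*}
If $L\to\infty$ and $L=o(\sqrt n)$, the first limit holds for any i.i.d.\ symbols with mean zero, unit variance and finite fourth moment, including BPSK.
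\end{corollary}

The next result converts the gain into SINAD, at equal peak and average power.

\begin{corollary}[SINAD]\label{cor:sinad}
Let Assumptions~\ref{a1} and \ref{a2} hold, and let $f(x)=\lambda x^2$ for $|x|\le\sqrt P$ and $+\infty$ elsewhere, with $\lambda>0$. Put $P_b=\E\|\bx_S\|^2/n$. Let ${\rm SINAD}(S)$ be the largest value of \eqref{eq:sinad} over blocks supported on $S$ with $\|\bx_\ell\|_\infty\le\sqrt P$ and $\av\|\bx_\ell\|^2\le nP_b$. If $L\to\infty$ and $S_0$ is fixed in advance, then
\[
\frac{\max_S{\rm SINAD}(S)}{{\rm SINAD}(S_0)}=1+\frac{\cE(\xi_{n,L})}{\tau^2+\delta\sigma^2}+o_P(\epsilon).
\]
\end{corollary}

For very slow switching, the nonlinearity affects the choice of the subset only through one number.

\begin{theorem}[Reduction to RZF]\label{th:rzf}
Under Assumptions~\ref{a1}--\ref{a3}, let $\lambda_\star=1/\gamma-a\ge\lambda$ and $R_S=\tr(\bH_S\bH_S^T+\lambda_\star\bI)^{-1}$, where $\bH_S$ consists of the columns in $S$. There is a constant $c_\star>0$ such that
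\[
\E\max_S\big|(\bar F_S-\E\bar F_S)-c_\star(R_S-\E R_S)\big|=o(\sqrt n).
\]
If $L/n\to\infty$, the gain of a subset that minimizes $R_S$ differs from $G_{n,L}$ by $o(n^{-1/2})$ in mean.
\end{theorem}

\section{Joint antenna selection and precoding via sequential thresholding}\label{sec:alg}
\subsection{Motivation and description of the rule}
The preceding results concern exhaustive search. We now ask how much can be obtained by thresholding, which is the selection device of \cite{Ma}. We threshold the predicted effect of an antenna on the final cost, and we update the prediction after each acceptance. This is the method of conditional expectations. A similar sequential rule for the Sherrington--Kirkpatrick model appears in \cite{ALR}.

Given $j$ columns, let $\Phi_j$ be the block cost averaged over the completion of these columns by $k-j$ fictitious independent $\mathcal N(0,\bI/n)$ columns, with the targets held fixed. If $\hat\bh_1,\dots,\hat\bh_{j-1}$ have been accepted, a candidate $\bh$ for the $j$-th RF chain has the score
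\[
D_j(\bh)=\Phi_{j-1}(\hat\bh_1,\dots,\hat\bh_{j-1})-\Phi_j(\hat\bh_1,\dots,\hat\bh_{j-1},\bh).
\]
Each of the two terms is estimated from $n^4$ fresh samples. One sample solves \eqref{eq:F} for a random completion and a random target of the block.

The rule has parameters $\vartheta\in\mathbb R$, $B\in\mathbb N$ and $\alpha\in(0,1/2)$, and it examines the antennas in their natural order. For chain $j$ it accepts the first candidate whose estimated score is at least $\vartheta\,\xi_{n,L}'(j/n)^{1/2}$. If $B-1$ candidates fail, it accepts the next one. It skips the test and accepts the first candidate when $j\notin[\alpha k,(1-\alpha)k]$, or when more than $n-k-B$ antennas were rejected before chain $j$. The block is then precoded on the selected set $\hat S$.

\subsection{Asymptotic performance}
\begin{theorem}\label{th:alg}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $L\to\infty$ with $n$. For every $\zeta>0$ there are fixed parameters $\vartheta,B,\alpha$ for which the rule selects $\hat S$ by solving $O(n^5)$ programs of the form \eqref{eq:F} and, for all large $n$,
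\[
\frac1n\big(\E F_S-\E\Phi_{\hat S}\big)\ge(1-\zeta)\frac{I(\kappa)}\kappa\int_0^\kappa\sqrt{\xi_{n,L}'(q)}\,dq .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:alg}.\end{proof}

By Theorem~\ref{th:main} and \eqref{eq:bounds}, the rule obtains, up to an arbitrarily small loss, at least the fraction
\[
\frac1\kappa\int_0^\kappa\sqrt{\xi_{n,L}'(q)/\xi_{n,L}'(\kappa)}\,dq
\]
of the optimal expected gain. For example, take $f(x)=\lambda x^2$ and $L=o(n)$. Then $\xi_{\rm d}(q)=2\rho^2a^2/(\delta-a^2\gamma^2q)$, and the fraction tends to $\frac{1-u}u\log\frac1{1-u}$, where $u=\kappa a^2\gamma^2/\delta<\delta/\kappa$. For every $\lambda>0$, this exceeds $0.69$ with two RF chains per user and $0.86$ with four.

\section{Conclusion}\label{sec:concl}
For Gaussian channels and symbols and strongly convex penalties, we have determined the optimal gain of joint antenna selection and precoding at every slow switching rate. Holding the subset four times longer asymptotically halves the gain while $1\ll L\ll n$. When $L\gg n$, knowledge of the data no longer helps to leading order, and an RZF criterion identifies an asymptotically optimal subset. Our results do not give the exact value for bounded $L$, cover BPSK beyond $L=o(\sqrt n)$, or identify the best constant attainable in polynomial time.

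\appendices
\section{A Gaussian comparison inequality}
For a centered Gaussian vector $\bg$, put $\bg^t=t\bg+\sqrt{1-t^2}\,\bg'$, where $\bg'$ is an independent copy. For standard $\bg$, we use the classical identity
\begin{equation}\label{eq:cov}
\Cov(U(\bg),U'(\bg))=\int_0^1\E\langle\nabla U(\bg),\nabla U'(\bg^t)\rangle\,dt .
\end{equation}
We also use the Gaussian Poincar\'e and concentration inequalities. In particular, the largest deviation from the mean among $N$ functions of $\bg$ that are $1$-Lipschitz has root mean square at most $C\sqrt{\log(eN)}$. The following lemma adapts \cite{Chatterjee,NPV}.

\begin{lemma}\label{lem:comp}
Let $X_1,\dots,X_N$ be centered $C^1$ functions of a standard Gaussian vector $\bg$, with polynomially bounded gradients. Put $\Gamma^t_{ij}=\langle\nabla X_i(\bg),\nabla X_j(\bg^t)\rangle$. Let $Y$ be a centered Gaussian vector, and let
\[
\Delta=\E\max_{i,j}\Big|\int_0^1\Gamma_{ij}^t\,dt-\E Y_iY_j\Big| .
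\]
Then, for all real $c_1,\dots,c_N$,
\[
\cW_1\big(\max_i(X_i+c_i),\ \max_i(Y_i+c_i)\big)\le4\sqrt{\Delta\log(eN)} .
\]
\end{lemma}
\begin{proof}
Convolve a $1$-Lipschitz test function with a Gaussian density of standard deviation $1/\beta$. The result $\chi$ is within $1/\beta$ of it and satisfies $|\chi'|\le1$ and $|\chi''|\le\beta$. The function $\Omega(x)=\chi(\beta^{-1}\log\sum_ie^{\beta(x_i+c_i)})$ is within $\log(eN)/\beta$ of the test function of the maximum, and $\sum_{i,j}|\partial_{ij}\Omega|\le3\beta$. Take $Y$ independent of $X$. By \eqref{eq:cov} and Gaussian integration by parts,
\[
\frac d{du}\E\,\Omega(\sqrt uX+\sqrt{1-u}\,Y)=\frac12\sum_{i,j}\E\Big[\partial_{ij}\Omega\cdot\Big(\int_0^1\Gamma^t_{ij}\,dt-\E Y_iY_j\Big)\Big].
\]
The distance is therefore at most $3\beta\Delta/2+2\log(eN)/\beta$. Optimize over $\beta$.
\end{proof}

\section{Stability of the precoder}
In this appendix $S$ has any size, and we omit it from the notation when it is fixed. Since the minimizer is unique, $F$ is $C^1$, with $\nabla_\by F=2\br$ and $\nabla_\bH F=-2\br\bx^T$. It is convex in $\by$. The optimality conditions are $2\bh_i^T\br\in\partial f(x_i)$ for $i\in S$.

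\begin{lemma}\label{lem:stab}
Let $(\bx,\br)$ and $(\bx',\br')$ correspond to $(\bH,\by)$ and $(\bH',\by')$, and put $\mathbf E=\bH-\bH'$. Then
\[
\|\br-\br'\|^2+\lambda\|\bx-\bx'\|^2\le\|\by-\by'-\mathbf E\bx\|^2+\lambda^{-1}\|\mathbf E^T\br\|^2 .
\]
\end{lemma}
\begin{proof}
Strong convexity gives $\lambda\|\bx-\bx'\|^2\le\langle\bH'^T(\br-\br')+\mathbf E^T\br,\bx-\bx'\rangle$. Substitute $\bH'(\bx-\bx')=\by-\by'-\mathbf E\bx-(\br-\br')$. The left side of the claim is then at most
\[
\langle\br-\br',\by-\by'-\mathbf E\bx\rangle+\langle\mathbf E^T\br,\bx-\bx'\rangle,
\]
and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Taking $\by'=0$ and $\mathbf E=0$, and using $\lambda\|\bx\|^2\le\langle\bH^T\br,\bx\rangle$, we get
\begin{equation}\label{eq:size}
\|\br\|^2+\lambda\|\bx\|^2\le\|\by\|^2,\qquad\|\by\|\le(1+\|\bH\|^2/\lambda)\|\br\| .
\end{equation}
For every $\bH$, the maps $\by\mapsto\br$ and $\by\mapsto\sqrt\lambda\,\bx$ are odd and $1$-Lipschitz. Their projections on unit vectors are therefore centered and uniformly sub-Gaussian, and
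\begin{equation}\label{eq:poinc}
\E_\by\br\br^T\preceq\rho\bI,\qquad\E_\by\bx\bx^T\preceq(\rho/\lambda)\bI .
\end{equation}
For any averaging operation, the Cauchy--Schwarz inequality applied to each row gives
\begin{equation}\label{eq:bessel}
\|\av\bu\bv^T\|_F^2\le\|\av\bv\bv^T\|\ \av\|\bu\|^2 .
\end{equation}
Put $\bM=\av\br_\ell\bx_\ell^T$, so that $\nabla_\bH\Phi=-2\bM$, and put $\Lambda=\|\av\br_\ell\br_\ell^T\|+\|\av\bx_\ell\bx_\ell^T\|$. Lemma~\ref{lem:stab} and \eqref{eq:bessel} yield
\begin{gather}
\av\big(\|\br_\ell-\br_\ell'\|^2+\|\bx_\ell-\bx_\ell'\|^2\big)\le C\big(\Lambda\|\mathbf E\|_F^2+\av\|\by_\ell-\by_\ell'\|^2\big),\label{eq:lip}\\
\|\bM\|_F^2\le\Lambda\av\|\by_\ell\|^2,\qquad
\|\bM-\bM'\|_F^2\le C(\Lambda+\Lambda')\big(\Lambda\|\mathbf E\|_F^2+\av\|\by_\ell-\by_\ell'\|^2\big).\label{eq:lipM}
\end{gather}
When $\av=\E_\by$, \eqref{eq:poinc} gives $\Lambda\le C$ for every channel.

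\begin{lemma}\label{lem:unif}
Let $\bv$ be $\br$ or $\bx$, and put $O_{SS'}=\av\langle\bv_S(\bH,\by_\ell),\bv_{S'}(\bH,\by_\ell^t)\rangle$. Uniformly in $t\in[0,1]$,
\[
\E\max_{S,S'}|O_{SS'}-\E O_{SS'}|\le Cn\epsilon .
\]
\end{lemma}
\begin{proof}
There are at most $4^n$ pairs. Suppose $L<\infty$ and condition on $\bH$. By polarization, $4LO_{SS'}=A_+^2-A_-^2$, where $A_\pm^2=\sum_\ell\|\bv_S(\by_\ell)\pm\bv_{S'}(\by_\ell^t)\|^2$. The functions $A_\pm$ are $C$-Lipschitz in the Gaussian symbols and have second moment at most $CnL$. Hence the expected largest deviation of $O_{SS'}$ from its conditional mean is at most $C(\sqrt{nL}\sqrt n+n)/L\le Cn/\sqrt L$.

For every $L$, the conditional mean is $C\sqrt n$-Lipschitz in $\bH$, by \eqref{eq:size} and by \eqref{eq:lip} with $\av=\E_\by$. It is thus $C$-Lipschitz in the standard Gaussian matrix $\sqrt n\,\bH$, and its expected largest deviation is at most $C\sqrt n$.
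\end{proof}

\section{Removal of one antenna and the data covariance}\label{app:data}
For two sets with $|S\cap S'|=j$, define
\[
C_{\rm d}(j)=\E\Cov_\by(F_S,F_{S'}),\qquad C_{\rm c}(j)=\Cov(\bar F_S,\bar F_{S'}).
\]
We append independent $\mathcal N(0,\bI/n)$ columns if necessary, so that these are defined for all $0\le j\le k$.

Fix $i\in S$ and write $\bh=\bh_i$. Let $\br^0(\cdot)$ be the residual map of $S\setminus\{i\}$, which is independent of $\bh$. Put
\[
z=\bh^T\br^0(\by),\qquad \mathbf d(u)=\br^0(\by-u\bh)-\br^0(\by).
\]
Then $\br=\br^0(\by)+\mathbf d(x_i)$, and $\mathbf d$ is $\|\bh\|$-Lipschitz.

\begin{lemma}\label{lem:cav}
The following limits hold in $p$-th mean for every $p<\infty$:
\[
\frac{\|\br\|^2}n\to\tau^2,\qquad\frac{\langle\by,\br\rangle}n\to\rho a,\qquad x_i-\eta(z)\to0,\qquad\bh^T\br-z+a\eta(z)\to0 .
\]
The first two also hold for $\br^0$. Moreover, $\max_j|C_{\rm d}(j)/n-\xi_{\rm d}(j/n)|\to0$.
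\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cav} and Proposition~\ref{prop:fp}]
\emph{Step 1: a priori bounds.} The map $\br^0$ is monotone, so $u\,\bh^T\mathbf d(u)\le0$. Hence $\lambda x_i^2\le x_i\bh^T\br\le x_iz$, and $|x_i|\le|z|/\lambda$. It follows that $z$, $x_i$ and $\|\br-\br^0\|$ have bounded moments of every order. It is thus enough to prove convergence in probability.

By Lemma~\ref{lem:stab}, \eqref{eq:size} and the Poincar\'e inequality, the variables $\langle\by,\br_S\rangle/n$ and $\langle\br_S(\by),\br_{S'}(\by^t)\rangle/n$ have variance $O(1/n)$. Pass to a subsequence on which the first two limits of the lemma exist, and for now let them define $\tau$ and $a$. Then $\tau>0$ by \eqref{eq:size}, and $a>0$ because $\langle\by,\br\rangle\ge\|\br\|^2$.

\emph{Step 2: the reaction term.} For a standard Gaussian $\bg$ and a Lipschitz field $\bv$, the second-order Stein formula \cite{BZ} gives
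\[
\E\big(\langle\bg,\bv\rangle-\dv\bv\big)^2\le\E\|\bv\|^2+\E\|\nabla\bv\|_F^2 .
\]
For fixed $u$, the vector $\by-u\bh$ is $\mathcal N(0,(\rho+u^2/n)\bI)$, and $\langle\by-u\bh,\br^0(\by-u\bh)\rangle/n\to\rho a$. The formula therefore shows that $n^{-1}(\dv\br^0)(\by-u\bh)\to a$ in mean. Integration by parts and the Poincar\'e inequality in $\bh$ give
\[
\E_\bh\,\bh^T\mathbf d(u)=-\frac un\,\E_\bh(\dv\br^0)(\by-u\bh),\qquad\Var_\bh\big(\bh^T\mathbf d(u)\big)\le\frac{Cu^2}n .
\]
Thus $\bh^T\mathbf d(u)\to-au$ in probability. The convergence is locally uniform in $u$, because the left side is $\|\bh\|^2$-Lipschitz. Consequently $\bh^T\br=z-ax_i+o_P(1)$. The optimality condition now reads $x_i=\eta(z+o_P(1))$. This proves the third and fourth limits.

\emph{Step 3: the scalar equations.} Take expectations in $\langle\by,\br\rangle=\|\by\|^2-\sum_{i\in S}x_i\bh_i^T\by$. Given all variables except $\bh$, the pair $(z,\bh^T\by)$ is Gaussian. Its covariance tends to $\rho a$, and the variance of $z$ tends to $\tau^2$. We obtain $\rho a=\rho\delta-\kappa\gamma\rho a$, which is the first equation of \eqref{eq:fp}.

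Next let $\br'=\br_{S'}(\bH,\by^t)$. Suppose that $|S\cap S'|/n\to q$ and $\langle\br,\br'\rangle/n\to\tau^2c$ along a further subsequence. Take expectations in
\[
\langle\br,\br'\rangle=\langle\by,\br'\rangle-\sum_{i\in S}x_i\bh_i^T\br' .
\]
The first term has mean $t\,\E\langle\by^t,\br'\rangle$. For $i\notin S'$, the variable $z'=\bh_i^T\br'$ is conditionally Gaussian. For $i\in S'$, Step~2 gives $\bh_i^T\br'=z'-a\eta(z')+o_P(1)$, where $z'$ is the analogue of $z$ for $S'$. In both cases the correlation of $z$ and $z'$ tends to $c$. Hence $\tau^2c=t\rho a-\kappa\gamma\tau^2c+aqK(c)$, that is,
\begin{equation}\label{eq:two}
\frac{\delta\tau^2}{a^2}\,c=\rho t+qK(c).
\end{equation}
The case $S'=S$, $t=1$, $c=1$ is the second equation of \eqref{eq:fp}. So \eqref{eq:fp} has a solution.

For uniqueness, consider on $(0,\infty)^2$ the function
\[
(v,\tau)\mapsto\frac{\tau\rho}v+\delta\tau v-\tau^2+\kappa\,\E\min_x\Big\{\frac\tau vx^2-2\tau Zx+f(x)\Big\}.
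\]
It is strictly concave in $\tau$. It is strictly convex in $v$, because $x^2/v$ is jointly convex. It therefore has at most one stationary point. Differentiation shows that every solution of \eqref{eq:fp} gives the stationary point $(\tau/a,\tau)$. This proves the proposition and shows that the limits do not depend on the subsequence.

\emph{Step 4: the covariance.} By the Hermite expansion, $K$ is an odd power series with nonnegative coefficients. Hence $Vc-qK(c)$ has the sign of $c$ on $[-1,1]$, is concave on $[0,1]$, and is at least $\rho$ at $c=1$. For $0<t<1$, equation \eqref{eq:two} thus has a unique solution $c(q,t)\in[-1,1]$. For $c\in[0,1]$, we have $c<c(q,t)$ exactly when $Vc-qK(c)<\rho t$. By \eqref{eq:cov} and dominated convergence, whenever $j/n\to q$,
\[
\frac{C_{\rm d}(j)}n=\frac{4\rho}n\int_0^1\E\langle\br,\br'\rangle\,dt\ \to\ 4\rho\tau^2\int_0^1c(q,t)\,dt=\xi_{\rm d}(q).
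\]
The last equality is Fubini's theorem. Since $\xi_{\rm d}$ is continuous, the convergence is uniform.
\end{proof}

The iteration $c\mapsto(\rho t+qK(c))/V$, started at $0$, increases to $c(q,t)$. Its iterates are power series in $q$ whose coefficients are nonnegative and increase along the iteration. So $\xi_{\rm d}$ has nonnegative coefficients and converges at $\kappa$. From \eqref{eq:xi}, $0<4\tau^2\int_0^{\rho/V}K\le\xi_{\rm d}'\le4\tau^2K(1)$.

\section{The channel covariance}
We keep the notation of Appendix~\ref{app:data}. Put $\bJ=\rho^{-1}\E_\by\by\br^T$ and $\bSig=\E_\by\br\br^T$, and define $\bJ^0,\bSig^0$ in the same way from $\br^0$. Since $\br$ is a $1$-Lipschitz gradient, $\bJ=\E_\by\nabla\br$ is symmetric and $\|\bJ\|\le1$. We write $\approx$ when the norm of the difference of two random vectors tends to zero in mean square.

By \eqref{eq:poinc} and \eqref{eq:bessel}, a scalar $\theta_n$ that tends to zero in mean square satisfies
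\begin{equation}\label{eq:replace}
\E_\by[\theta_n\bv]\approx0\qquad\text{for }\bv\in\{\by,\br,\br^0\}.
\end{equation}
For this reason we need no rate of convergence in Lemma~\ref{lem:cav}.

\begin{lemma}\label{lem:col}
Let $\phi$ be odd and Lipschitz, and put $\phi_1=\E\phi'(\tau Z)$ and $\phi_2=\E[\phi(\tau Z)\eta(\tau Z)]$. Then
\[
\E_\by[\phi(z)\by]\approx\rho\phi_1\bJ^0\bh,\qquad\E_\by[\phi(z)\br]\approx\phi_1\bSig^0\bh-\phi_2\bJ^0\bh .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: linearization.} Let $\bu,\bv\in\{\by,\br^0(\by)\}$, and let $s^2$ be the limit of $\|\bu\|^2/n$. Let $\psi$ be odd and continuous, with at most exponential growth, and put $\psi_1=\E[Z\psi(sZ)]/s$. We claim that
\begin{equation}\label{eq:lin}
\E_\by[\psi(\bh^T\bu)\bv]\approx\psi_1\E_\by[\bv\bu^T]\bh .
\end{equation}
Subtracting a linear function, we may assume $\psi_1=0$. By \eqref{eq:replace}, we may replace $\bh^T\bu$ by $\hat z=s\sqrt n\,\bh^T\be$, where $\be=\bu/\|\bu\|$. The required uniform integrability holds because $\bh^T\bu$ has bounded exponential moments of every fixed order for large $n$.

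Let primes refer to an independent copy of $\by$, with the same channel. The Hermite expansion of $\psi(sZ)$ has no terms of degree below three, so
\[
\E\big\|\E_\by[\psi(\hat z)\bv]\big\|^2=\E\big[\psi(\hat z)\psi(\hat z')\langle\bv,\bv'\rangle\big]\le C\,\E\big[|\langle\be,\be'\rangle|^3|\langle\bv,\bv'\rangle|\big].
\]
The variable $\langle\bu,\be'\rangle$ is conditionally sub-Gaussian. Together with \eqref{eq:size}, this shows that $\sqrt n\langle\be,\be'\rangle$ has bounded moments of every fixed order. Also $\E\langle\bv,\bv'\rangle^2=O(n)$, by \eqref{eq:poinc}. The right side is therefore $O(1/n)$, which proves \eqref{eq:lin}.

Taking $\bu=\br^0$ gives the first assertion of the lemma, and also $\E_\by[\phi(z)\br^0]\approx\phi_1\bSig^0\bh$. Taking $\bu=\by$ gives, for fixed real $u$,
\begin{equation}\label{eq:shift}
\E_\by\br^0(\by-u\bh)=-e^{-u^2\|\bh\|^2/(2\rho)}\,\E_\by\big[\sinh(u\bh^T\by/\rho)\,\br^0(\by)\big]\approx-u\bJ^0\bh .
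\end{equation}
The equality is a Gaussian change of measure combined with the oddness of $\br^0$. The approximation uses $\|\bh\|^2\to\delta$ and $s^2=\rho\delta$.

\emph{Step 2: the reaction.} It remains to prove $\E_\by[\phi(z)\mathbf d(x_i)]\approx-\phi_2\bJ^0\bh$. Take $\be=\br^0/\|\br^0\|$ and $\hat z=\tau\sqrt n\,\bh^T\be$, and define
\[
\mathbf U(\by,\bh,w)=\phi(w)\big[\br^0(\by-\eta(w)\bh)-\br^0(\by)\big]+\phi_2\bJ^0\bh .
\]
The norm of $\mathbf U$ and its local Lipschitz constant in $(\bh,w)$ are bounded by a fixed polynomial in $\|\bh\|$ and $|w|$. By Lemma~\ref{lem:cav}, it suffices to show that
\begin{equation}\label{eq:UU}
\E\big\|\E_\by\mathbf U(\by,\bh,\hat z)\big\|^2=\E\big\langle\mathbf U(\by,\bh,\hat z),\mathbf U(\by',\bh,\hat z')\big\rangle
\end{equation}
tends to zero.

Apply the Gram--Schmidt procedure to $(\be,\be')$ to get $(\be,\be'')$. Put $w=\hat z$ and $w'=\tau\sqrt n\,\bh^T\be''$. Let $\tilde\bh$ be $\bh$ with its components along $\be$ and $\be''$ resampled. Both $\|\tilde\bh-\bh\|$ and $|w'-\hat z'|$ are $O(n^{-1/2})$ in every $p$-th mean. Moreover, $\tilde\bh$, $w$ and $w'$ are independent of each other, of $\by$ and $\by'$, and of the other columns. Since $\E_\by\br^0=0$, the quantity \eqref{eq:UU} equals, up to $o(1)$,
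\[
\E\Big\|\E_w\Big[\phi(w)\Big(\E_\by\br^0(\by-\eta(w)\bh)+\eta(w)\bJ^0\bh\Big)\Big]\Big\|^2,
\]
where now $w\sim\mathcal N(0,\tau^2)$ is independent of everything else. The inner vector has norm at most $2|\eta(w)|\|\bh\|$. So this expression tends to zero, by \eqref{eq:shift} and dominated convergence.
\end{proof}

In the next lemma the second system may use another penalty satisfying Assumption~\ref{a3}. Its quantities carry primes.

\begin{lemma}\label{lem:chan}
Uniformly in $q=|S\cap S'|/n$,
\[
\Cov(\bar F_S,\bar F'_{S'})=\frac{2\delta bb'q}{(\delta-a\gamma a'\gamma'q)^2}+o(1).
\]
In particular, $\max_j|C_{\rm c}(j)-\xi_{\rm c}(j/n)|\to0$.
\end{lemma}
\begin{proof}
We need four traces, formed from $\bJ,\bSig$ and $\bJ',\bSig'$. To compute them together, introduce commuting formal variables $\omega,\omega'$ with $\omega^2=\omega'^2=0$. Identities and limits are understood coefficient by coefficient. Put
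\[
\bv=\by/\rho+\omega\br,\qquad\bT=\E_\by\bv\br^T=\bJ+\omega\bSig,\qquad\mathsf a=a+\omega\tau^2,\qquad\mathsf g=\gamma-\omega K(1),\qquad\mathsf p=\mathsf a\mathsf g=a\gamma+\omega b .
\]
The primed quantities use $\omega'$. The two equations \eqref{eq:fp} together say that
\begin{equation}\label{eq:dual}
\mathsf a\,(1-\omega\rho+\kappa\mathsf g)=\delta .
\end{equation}
Apply Lemma~\ref{lem:col} with $\phi(z)=\eta(z)$ and with $\phi(z)=z-a\eta(z)$. By Lemma~\ref{lem:cav} and \eqref{eq:replace}, for $i\in S$,
\begin{equation}\label{eq:cols}
\E_\by[x_i\bv]\approx\mathsf g\,\bT^0\bh_i,\qquad\bT\bh_i\approx(1-\mathsf p)\bT^0\bh_i .
\end{equation}
Substituting $\br=\by-\sum_ix_i\bh_i$ in $\bT$, and using $\omega\bJ=\omega\bT$, gives
\[
(1-\omega\rho)\bT=\bI-\sum_{i\in S}\E_\by[x_i\bv]\,\bh_i^T .
\]
Multiply by $\bT'$ and take the trace and the expectation. Let $\Theta=n^{-1}\E\tr\bT\bT'$. By \eqref{eq:bessel}, the coefficients of $\bT-\bT^0$ have Frobenius norm $O(1)$ in mean square, so removing a column changes $\Theta$ by $o(1)$. By \eqref{eq:cols}, an index in $S\setminus S'$ contributes $\mathsf g\Theta+o(1)$ to the sum, and an index in $S\cap S'$ contributes $\mathsf g(1-\mathsf p')\Theta+o(1)$. Since $n^{-1}\E\tr\bT'\to\mathsf a'$,
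\[
(1-\omega\rho+\kappa\mathsf g-q\,\mathsf g\mathsf p')\,\Theta=\mathsf a'+o(1).
\]
The constant term of $\delta-q\mathsf p\mathsf p'$ is bounded away from zero, because $\kappa a\gamma<\delta$ and $a'\gamma'<1$. So this element is invertible, and \eqref{eq:dual} gives
\begin{equation}\label{eq:theta}
\mathsf g\mathsf g'\Theta=\frac{\mathsf p\mathsf p'}{\delta-q\,\mathsf p\mathsf p'}+o(1).
\end{equation}
The errors are uniform in $q$, because each approximation in \eqref{eq:cols} involves only one system.

The covariance is zero for disjoint sets. When the number of shared columns increases by one, the covariance increases by the mean of the conditional covariance in the new shared column $\bh$. The gradient of $\bar F_S$ in that column is $-2\E_\by[x_i\br]\approx-2\mathbf B\bh$, where $\mathbf B$ is the coefficient of $\omega$ in $\mathsf g\bT^0$. By \eqref{eq:cov}, the increment is
\[
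\frac4n\int_0^1\E\langle\mathbf B\bh,\mathbf B'\bh^t\rangle\,dt+o(1/n)=\frac2{n^2}\E\tr\mathbf B\mathbf B'+o(1/n).
\]
Up to $o(1/n)$, this is $2/n$ times the coefficient of $\omega\omega'$ in \eqref{eq:theta}. Summing the increments gives
\[
-2bb'\,\partial_p\partial_{p'}\log(1-qpp'/\delta)+o(1),\qquad p=a\gamma,\quad p'=a'\gamma',
\]
which is the stated expression.
\end{proof}

\section{Proofs of the results on optimal selection}\label{app:main}
\subsection{Proof of Theorem~\ref{th:main}}
Write $\E F_S-\Phi_S=X^{\rm d}_S+X^{\rm c}_S$, where $X^{\rm d}_S=\bar F_S-\Phi_S$ and $X^{\rm c}_S=\E F_S-\bar F_S$. Let $Y^{\rm d}$ and $Y^{\rm c}$ be centered Gaussian processes with covariances $C_{\rm d}(|S\cap S'|)/L$ and $C_{\rm c}(|S\cap S'|)$, independent of each other and of everything else. We apply Lemma~\ref{lem:comp} three times, with $N\le2^n$.

\emph{Step 1: the data.} There is nothing to do if $L=\infty$. Otherwise, condition on $\bH$ and apply the lemma to $X^{\rm d}$ as a function of the symbols, with shifts $X^{\rm c}_S$. Here $\Gamma^t_{SS'}=4\rho\,O_{SS'}/L$, with $O$ as in Lemma~\ref{lem:unif} for $\bv=\br$. The unconditional mean of $\int_0^1\Gamma^t\,dt$ is the covariance of $Y^{\rm d}$. So $\E_\bH\Delta\le Cn\epsilon/L\le Cn\epsilon^3$. Replacing $X^{\rm d}$ by $Y^{\rm d}$ thus changes the law of the maximum by at most $Cn\epsilon^{3/2}$ in $\cW_1$.

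\emph{Step 2: the channel.} Condition on $Y^{\rm d}$ and apply the lemma to $X^{\rm c}$ as a function of $\sqrt n\,\bH$. Now
\[
\Gamma^t_{SS'}=\frac4n\big\langle\bM_S(\bH),\bM_{S'}(\bH^t)\big\rangle,\qquad\bM_S=\E_\by\br_S\bx_S^T .
\]
By \eqref{eq:lipM}, $\bM_S$ has Frobenius norm at most $C\sqrt n$ and is $C$-Lipschitz in $\bH$. Hence $\Gamma^t_{SS'}$ is $(C/n)$-Lipschitz in the standard Gaussian variables, and $\Delta\le Cn^{-1/2}\le Cn\epsilon^3$. Replacing $X^{\rm c}$ by $Y^{\rm c}$ costs another $Cn\epsilon^{3/2}$.

\emph{Step 3: the limit.} By Lemmas~\ref{lem:cav} and \ref{lem:chan}, the covariance of $Y^{\rm d}+Y^{\rm c}$ is $n\xi_{n,L}(|S\cap S'|/n)+o(n\epsilon^2)$, uniformly in $S$, $S'$ and $L$. Lemma~\ref{lem:comp}, applied to linear functions, replaces this process by the spin glass with covariance function $\xi_{n,L}$, at a cost $o(n\epsilon)$. The maximum of the spin glass has standard deviation $O(\sqrt n\,\epsilon)$. Finally, $\xi_{n,L}/\epsilon^2$ lies on the segment between $\xi_{\rm d}$ and $\xi_{\rm c}$. The convergence in \eqref{eq:gse} is uniform on this segment, by the continuity estimate that precedes \eqref{eq:bounds}. Dividing by $n$ completes the proof.\hfill$\square$

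\subsection{Proof of Corollary~\ref{cor:reg}}
For Gaussian symbols, use Theorem~\ref{th:main} and the homogeneity and continuity of $\cE$.

For other symbols, let $\mathbf Y=[\by_1,\dots,\by_L]$. The law of $\bH$ is invariant under rotations on the left, so the conditional law of $(\Phi_S)_S$ depends only on $\mathbf Y^T\mathbf Y$. We may therefore replace $\mathbf Y$ by $(\mathbf Y^T\mathbf Y)^{1/2}$, padded with zero rows. For either symbol law,
\[
\E\big\|(\mathbf Y^T\mathbf Y)^{1/2}-\sqrt{\rho m}\,\bI\big\|_F^2\le\frac{\E\|\mathbf Y^T\mathbf Y-\rho m\bI\|_F^2}{\rho m}\le CL^2 .
\]
By \eqref{eq:size}, $|F_S(\by)-F_S(\by')|\le(\|\by\|+\|\by'\|)\|\by-\by'\|$. The two models can thus be coupled so that $\E\max_S|\Phi_S-\Phi'_S|\le C\sqrt{nL}$. This is $o(n/\sqrt L)$ when $L=o(\sqrt n)$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:sinad}}
By Lemma~\ref{lem:cav}, $\E\|\bx_S\|^2/n\to\kappa K(1)$. This limit is nonincreasing in $\lambda$. It is strictly decreasing, because it determines $\lambda$, as follows. The variable $X=\eta(\tau Z)$ is $\tau Z/(a+\lambda)$ clipped at $\pm\sqrt P$. So $K(1)$ determines $\tau/(a+\lambda)$ and $\E[ZX]$. By \eqref{eq:fp}, it also determines $\tau/a=\sqrt{V/\delta}$ and $\tau=\sqrt{\delta V}-\kappa\E[ZX]$, and hence $a$ and $\lambda$.

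Let $\Phi_S(\lambda')$ and $\Pi_S(\lambda')=\av\|\bx_\ell\|^2$ be the block cost and block power at regularization $\lambda'$. The first is concave in $\lambda'$, and the second is its continuous derivative. Fix $0<\alpha<\lambda$. By Lemma~\ref{lem:unif}, with probability tending to one,
\[
\Pi_S(\lambda+\alpha)<nP_b<\Pi_S(\lambda-\alpha)\qquad\text{for all }S.
\]
On this event, each $S$ has some $\lambda'$ within $\alpha$ of $\lambda$ with $\Pi_S(\lambda')=nP_b$. The least block distortion under the two power constraints is then $\mathcal D_S=\Phi_S(\lambda')-\lambda'nP_b$. Concavity gives
\[
0\le\mathcal D_S-\big(\Phi_S(\lambda)-\lambda nP_b\big)\le\alpha\,|\Pi_S(\lambda)-nP_b| .
\]
By Lemma~\ref{lem:unif}, the maximum of the right side has mean at most $C\alpha n\epsilon$. Since $\alpha$ is arbitrary, the middle term is $o_P(n\epsilon)$, uniformly in $S$. Also $\Var\Phi_{S_0}=C_{\rm d}(k)/L+C_{\rm c}(k)=O(n\epsilon^2)$. Theorem~\ref{th:main} now gives
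\[
\mathcal D_{S_0}-\min_S\mathcal D_S=n\cE(\xi_{n,L})+o_P(n\epsilon),
\]
while $\mathcal D_{S_0}/n\to\tau^2$. Substitute in \eqref{eq:sinad}.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:rzf}}
Give the primed system the penalty $\lambda_\star x^2$. Then $\bar F'_S=\rho\lambda_\star R_S$ and $\gamma'=1/(a'+\lambda_\star)$. The left side of the equation $a'(1+\kappa/(a'+\lambda_\star))=\delta$ is increasing in $a'$, and $a$ solves the equation. Hence $a'=a$ and $\gamma'=\gamma$.

Put $W_S=\bar F_S-(b/b')\bar F'_S$. Lemma~\ref{lem:chan}, applied to each pair of penalties, gives $\Var W_S\to0$. The gradient of $W_S$ satisfies the bounds used in Step~2 of the proof of Theorem~\ref{th:main}. So Lemma~\ref{lem:comp}, applied to the family $\pm(W_S-\E W_S)$ with $Y=0$, has $\Delta=o(1)$. This proves the first claim, with $c_\star=\rho\lambda_\star b/b'$.

The same lemma, applied to $\pm X^{\rm d}_S$ given $\bH$ and with $Y=0$, has $\E_\bH\Delta\le Cn/L$. It gives $\E\max_S|\Phi_S-\bar F_S|\le Cn/\sqrt L$. This is $o(\sqrt n)$ when $L/n\to\infty$, which proves the second claim.\hfill$\square$

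\section{Study of the sequential thresholding rule}\label{app:alg}
Let $\mu_j$ be the law of $D_j(\bh)$ for a fresh Gaussian column $\bh$, given the targets and the accepted columns. We first prove that, uniformly for $\alpha k\le j\le(1-\alpha)k$,
\begin{equation}\label{eq:score}
\E\,\cW_1\big(\mu_j,\ \mathcal N(0,\xi_{n,L}'(j/n))\big)=o(\epsilon).
\end{equation}

For a fixed $m\times k$ channel, the vectors $(\br_\ell,\bx_\ell)$ are independent and uniformly sub-Gaussian. The standard bound for matrices with such columns \cite[Sec.~4.6]{Ver} gives
\begin{equation}\label{eq:op}
\mathbb P\big[\Lambda>C(n+L+u)/L\big]\le2e^{-u},\qquad u\ge0 .
\end{equation}
Note that $(n+L)/L=n\epsilon^2$. It follows that $\E\Lambda^2\le Cn^2\epsilon^4$ under any joint law of the channel and the targets that has density at most $2^n$ with respect to the Gaussian law. When $L=\infty$, we use $\Lambda\le C$ instead.

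\emph{Step 1: Gaussian earlier columns.} Suppose first that the $j-1$ earlier columns are i.i.d.\ Gaussian and independent of the targets. The kernel of $D_j$ in Lemma~\ref{lem:comp} is the average, over two independent completions, of
\[
\Gamma^t=\frac4n\langle\mathbf m_j,\mathbf m_j'\rangle .
\]
Here $\mathbf m_j$ and $\mathbf m_j'$ are the $j$-th columns of $\bM$ for two channels that share the earlier columns and have $j$-th columns $\bh$ and $\bh^t$. By exchangeability and \eqref{eq:lipM}, $\E\|\mathbf m_j\|^2=\E\|\bM\|_F^2/k\le Cn\epsilon^2$.

By \eqref{eq:lipM}, the squared local Lipschitz constant of $\bM$, in the standardized channel and symbols, is at most $C\Lambda(\Lambda/n+1/L)$. By \eqref{eq:op}, this is at most $Cn\epsilon^4$ outside an event of probability $2e^{-n}$. That event contributes negligibly, because all moments involved are polynomial in $n$ and $\epsilon\ge n^{-1/2}$. The Poincar\'e inequality gives
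\[
\Var\Gamma^t\le Cn^{-2}\cdot n\epsilon^2\cdot n\epsilon^4=C\epsilon^6 .
\]
Lemma~\ref{lem:comp} with $N=1$ now yields $\E\,\cW_1(\mu_j,\mathcal N(0,v_j))\le C\epsilon^{3/2}$, where $v_j=\E D_j^2$.

The $D_j$ are martingale differences, so $v_j=\Var\Phi_j-\Var\Phi_{j-1}$. Moreover,
\[
\Var\Phi_j=C_{\rm d}(j)/L+C_{\rm c}(j)=n\xi_{n,L}(j/n)+o(n\epsilon^2).
\]
Averaging $D_{j+1}$ over one earlier column gives $D_j$, so $v_j$ is nondecreasing by Jensen's inequality. Bounding $v_j$ between difference quotients over short intervals on either side of $j/n$ gives $v_j=\xi_{n,L}'(j/n)+o(\epsilon^2)$, uniformly in our range. Thus \eqref{eq:score} holds for Gaussian earlier columns.

\emph{Step 2: accepted earlier columns.} The accepted columns form one of at most $2^n$ subsequences of the columns of $\bH$. Given the targets, their law therefore has density at most $2^n$ with respect to the Gaussian law. Talagrand's inequality \cite{Tal} bounds the squared Wasserstein $2$-distance to a Gaussian law of covariance $\bI/n$ by $2/n$ times the relative entropy. We can thus couple the accepted columns with Gaussian ones, independent of the targets, so that their difference $\mathbf E$ satisfies $\E\|\mathbf E\|_F^2\le2\log2$.

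Complete both lists by the same Gaussian columns $\bh,\bg_{j+1},\dots,\bg_k$, and let $\E'$ integrate these. Hats refer to the accepted list. Both scores are centered in $\bh$. The Poincar\'e inequality, the exchangeability of the last $k-j+1$ columns, and \eqref{eq:lipM} give
\[
\E_\bh(\hat D_j-D_j)^2\le\frac4n\,\E'\|\hat{\mathbf m}_j-\mathbf m_j\|^2\le\frac{4\,\E'\|\hat\bM-\bM\|_F^2}{n(k-j+1)}\le\frac C{\alpha n^2}\|\mathbf E\|_F^2\ \E'(\Lambda+\hat\Lambda)^2 .
\]
Take square roots and then expectations. By the Cauchy--Schwarz inequality and the consequence of \eqref{eq:op}, the two score laws are at expected $\cW_1$ distance $O(\epsilon^2)$. This proves \eqref{eq:score}.

\emph{Step 3: the gain.} Since $0\le F_S\le\|\by\|^2$, each estimated score has root mean square error $O(1/n)=o(\epsilon)$. Also, $\xi_{n,L}'$ is of exact order $\epsilon^2$. Choose $\vartheta$ so that $\pi=Q(\vartheta)>\kappa$. Given the history before chain $j$, the trials for that chain are i.i.d. By \eqref{eq:score}, the conditional probability of passing the test tends to $\pi$, and the conditional mean of $D_j\mathbf 1_{\rm pass}/\xi_{n,L}'(j/n)^{1/2}$ tends to $\varphi(\vartheta)$. Both limits hold in mean, uniformly in our range of $j$.

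Each chain causes at most $B-1$ rejections, with conditional mean at most $(1-\pi)/\pi$ plus an error that vanishes in mean. By the law of large numbers for bounded martingale differences, the total number of rejections is at most $k(1-\pi)/\pi+o_P(n)$. Since $\kappa/\pi<1$, it stays below $n-k-B$ with probability tending to one.

A candidate accepted without a test has conditional mean score zero. The scores of the accepted columns sum to $\Phi_0-\Phi_{\hat S}$, and $\E\Phi_0=\E F_S$. Hence
\[
\frac1n\big(\E F_S-\E\Phi_{\hat S}\big)=\frac{\varphi(\vartheta)}\pi\big(1-(1-\pi)^{B-1}\big)\int_{\alpha\kappa}^{(1-\alpha)\kappa}\sqrt{\xi_{n,L}'(q)}\,dq+o(\epsilon).
\]
Take $\pi$ close to $\kappa$, $B$ large and $\alpha$ small. At most $n$ candidates are scored, each with $2n^4$ programs. This proves Theorem~\ref{th:alg}.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{MW} A.~F. Molisch and M.~Z. Win, ``MIMO systems with antenna selection,'' \emph{IEEE Microw. Mag.}, vol.~5, no.~1, 2004.
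\bibitem{GLSE} A.~Bereyhi, M.~A. Sedaghat, R.~R. M\"uller, and G.~Fischer, ``GLSE precoders for massive MIMO systems: Analysis and applications,'' arXiv:1808.01880, 2018.
\bibitem{Ma} X.~Ma, A.~Kammoun, M.-S. Alouini, and T.~Y. Al-Naffouri, ``Performance analysis of joint antenna selection and precoding methods in multi-user massive MISO,'' arXiv:2409.04924, 2024.
\bibitem{Wu} Z.~Wu, J.~Ma, Y.-F. Liu, and B.~Clerckx, ``An AMP-based asymptotic analysis for nonlinear one-bit precoding,'' arXiv:2601.13214, 2026.
\bibitem{Asaad} S.~Asaad, A.~Bereyhi, R.~R. M\"uller, and A.~M. Rabiei, ``Asymptotics of transmit antenna selection: Impact of multiple receive antennas,'' arXiv:1704.08473, 2017.
\bibitem{DMS} A.~Dembo, A.~Montanari, and S.~Sen, ``Extremal cuts of sparse random graphs,'' \emph{Ann. Probab.}, vol.~45, 2017.
\bibitem{GJS} D.~Gamarnik, A.~Jagannath, and S.~Sen, ``The overlap gap property in principal submatrix recovery,'' arXiv:1908.09959, 2019.
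\bibitem{Chatterjee} S.~Chatterjee, ``An error bound in the Sudakov--Fernique inequality,'' arXiv:math/0510424, 2005.
\bibitem{NPV} I.~Nourdin, G.~Peccati, and F.~G. Viens, ``Comparison inequalities on Wiener space,'' \emph{Stochastic Process. Appl.}, vol.~124, 2014.
\bibitem{EK} N.~El~Karoui, ``On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators,'' \emph{Probab. Theory Related Fields}, vol.~170, 2018.
\bibitem{bag} T.~Koriyama, P.~Patil, J.-H. Du, K.~Tan, and P.~C. Bellec, ``Precise asymptotics of bagging regularized M-estimators,'' arXiv preprint, 2024.
\bibitem{DP} I.~Dumitriu and E.~Paquette, ``Spectra of overlapping Wishart matrices and the Gaussian free field,'' \emph{Random Matrices Theory Appl.}, vol.~7, 2018.
\bibitem{GT} F.~Guerra and F.~L. Toninelli, ``The infinite volume limit in generalized mean field disordered models,'' \emph{Markov Process. Related Fields}, vol.~9, 2003.
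\bibitem{Pan} D.~Panchenko, ``Free energy in the generalized Sherrington--Kirkpatrick mean field model,'' \emph{Rev. Math. Phys.}, vol.~17, 2005.
\bibitem{MP} J.-C. Mourrat and D.~Panchenko, ``Extending the Parisi formula along a Hamilton--Jacobi equation,'' \emph{Electron. J. Probab.}, vol.~25, 2020.
\bibitem{ALR} M.~Aizenman, J.~L. Lebowitz, and D.~Ruelle, ``Some rigorous results on the Sherrington--Kirkpatrick spin glass model,'' \emph{Comm. Math. Phys.}, vol.~112, 1987.
\bibitem{BZ} P.~C. Bellec and C.-H. Zhang, ``Second-order Stein: SURE for SURE and other applications in high-dimensional inference,'' \emph{Ann. Statist.}, vol.~49, 2021.
\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Tal} M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.
\end{thebibliography}
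\end{document}
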